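# Skip-bigrams can leave exp(Θ(k³ log k)) isolated trigram models in k-word languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Skip-bigrams are the joint distributions of two words at a given distance. Hidaka showed that they leave at most two candidates for a trigram language on two words, and conjectured a bound of $k$ for $n$-gram languages on $k$ words. We study the worst case over stationary ergodic languages, with zero probabilities and periodicity allowed. For each fixed $n\ge3$, when the skip-bigrams at all distances leave finitely many candidates, the largest possible number is $\exp(\Theta(k^n\log k))$ as $k\to\infty$. On two words, this number is doubly exponential in $n$ along an arithmetic progression. With enough words, the trigram candidates can also form a copy of any nonempty compact set defined by finitely many non-strict polynomial inequalities.

## 1 Ambiguity of skip-gram statistics

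Word vectors are commonly learned from co-occurrences of word pairs [1, 2], so it is natural to ask how much of a language these pairs retain. Hidaka [3] posed this as an inverse problem for Markov processes. For trigrams on two words he reduced it to one quadratic equation, which leaves at most two candidates. He conjectured that the result extends to $k$ words, and perhaps to $n$-grams, with the number of candidates bounded by $k$.

Non-uniqueness itself is old. Rosenblatt and Slepian [4] constructed dependent Markov chains of order $N$ in which any $N$ variables are independent. For $N=2$ these have the skip-bigrams of an independent text. For finite tables, De Loera and Onn [5] showed that the three-way tables with given two-way margins can form any rational polytope. Their problem is linear, whereas the skip-bigrams of a Markov process impose nonlinear equations at infinitely many distances. Neither work determines how large a finite set of candidate languages can be.

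In this study we answer that question up to a constant factor in the exponent, for each fixed $n\ge3$ and large $k$ (Theorem 1). For trigrams the answer is $k^{\Theta(k^3)}$. We also prove a universality theorem for the shape of the candidate set (Theorem 2), and transfer the examples to two-word languages of higher order (Theorem 3). These are worst-case results. Our languages have forbidden $n$-grams, and we make no claim about generic languages.

The main step is a construction that turns a system of path polynomials into a language whose skip-bigrams reveal exactly the values of those polynomials. It borrows the classical device of hiding a sign in a product of signs, familiar from examples of pairwise independence such as [6]. The weights in Section 3.2 adapt the quadratic exponents of Strassen's degeneration of matrix multiplication [7].

## 2 Skip bigram

An **$n$-gram language** on $k$ words is a stationary ergodic Markov process $(X_t)$ of order at most $n-1$ on a set of $k$ words. We identify it with the distribution of $n$ consecutive words, a point of $\mathbb R^{k^n}$. Thus transition tensors that differ only on contexts of probability zero count as one language. Its **skip-bigrams** are
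$$S_m(a,b)=\Pr(X_0=a,\ X_m=b),\qquad m=1,2,\dots$$

The **fibre** of a language is the set of all $n$-gram languages with the same $S_m$ for every $m$. Let $F(k,n)$ be the largest size of a finite fibre. It is nondecreasing in $k$, since a word unused by a language is unused throughout its fibre. More generally, a pair of words that never occurs at distance $m$ is forbidden at that distance throughout the fibre.

### 2.1 Counter form

To treat all $n$ together, we use $n-2$ words of the context as a counter.

Let $A,B$ be disjoint finite alphabets. Give each $b\in B$ an integer **increment** $\delta(b)$, and put $\delta=0$ on $A$. A **state** is a triple $(u,v,c)$, where the letters $u,v$ come from different alphabets and $c\in\mathbb Z_M$. An **edge** $(u,v,w,c)$ leads from the state $(u,v,c)$ to the state $(v,w,c+\delta(w))$ and writes $w$.

Fix letters $\natural\in A$ and $\sharp\in B$ with $\delta(\sharp)=0$. A **counter language** is a stationary ergodic Markov chain along these edges that writes $\natural$ with positive probability, and does so only on entering $(\sharp,\natural,0)$. A **sentence** is the text from one $\natural$ to the next, both included. Successive sentences are independent and identically distributed.

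The **plain count** $N_m(a,b)$ is the expected number of occurrences of $a$ followed by $b$ at distance $m$ within a sentence. The **full counts** are defined in the same way, after tagging each $B$-letter with the current counter.

**Lemma 1** Let $n\ge3$, $q\ge2$, $M=q^{n-2}$ and $|\delta|\le q$. Every counter language has a *spelling* as an $n$-gram language on $|A|+q|B|+3q$ words, given by an injective linear function of its stationary edge probabilities, such that:

(a) counter languages with equal full counts have spellings with equal skip-bigrams;

(b) every language in the fibre of a spelling is the spelling of a counter language with the same plain counts.

**Proof** Write each $A$-letter as one word. Write a $B$-letter $b$ as the block
$$(b,c_1)(\kappa_2,c_2)\cdots(\kappa_{n-2},c_{n-2}).$$
Here $c_1,\dots,c_{n-2}$ are the base-$q$ digits of the old counter, least significant first, and $\kappa_i\in\{-1,0,1\}$ is the carry into digit $i$ when $\delta(b)$ is added. Each word of a block determines its new digit and its outgoing carry.

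A context of $n-1$ words that ends at an $A$-letter, or at the end of a block, encodes exactly one state. Inside a block, the next word is determined by the words $1$ and $n-1$ places before it. So the spelling is an $n$-gram language. Each $n$-gram is determined by an edge and an offset, and each edge is spelled by an $n$-gram. This gives linearity and injectivity.

The following rules are all expressed by forbidden pairs:

- An $A$-letter is followed by a first word of a block, then $n-3$ later words of a block, then an $A$-letter.
- Adjacent words of a block agree on the carry.
- Each old digit equals the new digit $n-1$ places earlier.
- The word $\natural$ is preceded by the block of $\sharp$ with counter zero.

Every language in the fibre therefore spells a text with a counter. Its contexts that encode states form a counter language.

Finally, let $\bar S_m$ be the pair distributions of the letters of a counter language. Splitting at the first intervening $\natural$ gives
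$$\bar S_m(a,b)=\Pr(\natural)N_m(a,b)+\sum_{j=1}^{m-1}N_j(a,\natural)\,\bar S_{m-j}(\natural,b),\tag{1}$$
where $1/\Pr(\natural)=\sum_{a,b}N_1(a,b)$. Hence the counts and the pair distributions determine each other, with or without tags. The tagged pair distributions determine the skip-bigrams of the spelling, and those determine the untagged pair distributions. □

### 2.2 Networks and path polynomials

Take increments in $\{0,\dots,\Delta\}$, where $\Delta\ge1$, and integer counters in $\{0,\dots,R\}$ without reduction modulo $M$. A **network** is an acyclic set of edges with the following data.

- Each edge $e$ has a capacity $p_e>0$.
- Each letter triple $(u,v,w)$ is either **free**, or **fixed** with a sign $\pm1$. Each edge with a free triple has its own variable $x_e\in[-1,1]$. For an edge with a fixed triple, $x_e$ is that sign.
- Some states whose first letter is in $B$ are **sources**, and some other states are **sinks**. Edges leaving a source or entering a sink are fixed.

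A **route** is a path from a source to a sink. Its **class** consists of its first two letters, its final state, and its number $r$ of edges. We require the following **separation condition**: two routes have the same class if they agree in their first two letters, their last two letters, and the number $r+2c$, where $c$ is the final counter.

The **path polynomials** of the network are
$$T_\gamma(x)=\sum_{\text{routes of class }\gamma}\ \prod_{e\text{ on the route}}p_ex_e .\tag{2}$$

## 3 Inverse problem

### 3.1 Isomorphism between fibres and level sets of path polynomials

**Lemma 2** There is an absolute constant $C$ with the following property. Take a network with $d$ free edges, and integers $n\ge3$ and $q\ge\Delta$ with $q^{n-2}\ge R+2\Delta+5$. Then there is an injective affine map $x\mapsto P_x$ from $[-1,1]^d$ to the $n$-gram languages on $C|B|(|A|+q)$ words, such that the fibre of $P_x$ is exactly
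$$\{P_{x'}:\ x'\in[-1,1]^d,\ T(x')=T(x)\}.$$

**Proof** Put $M=q^{n-2}$, and let $\eta>0$ be small. The required smallness, and the constants in $O(\eta)$, depend only on $A,B,\delta,M$.

Add $\Delta+2$ to all counters of the network. Multiply its capacities by a common factor so that their sum is at most $\eta/4$. This only rescales each $T_\gamma$. For every free triple $\tau$, add a **spare edge** $(\tau,R+\Delta+3)$ of capacity $\eta$. Spare edges share no state with the network, and all counters in use lie in $[\Delta+2,M-2]$. Now read counters modulo $M$, and give every other edge capacity zero.

*Step 1: the sentences.* A **signed letter** $U$ is a letter of $A\cup B$ with two signs $\lambda(U),\rho(U)\in\{\pm1\}$. It keeps the alphabet and increment of that letter. For a signed state $(U,V,c)$ put
$$h(U,V)=\rho(U)\lambda(V).$$

Each sentence will consist of an entrance, a body of at least two signed letters, and an exit. Entrances and exits have types $0,1,2,3$. An entrance to, or an exit from, $(U,V,c)$ contains one **display**. This is a new $A$-letter $[U,V]$ that records the direction, the type, and the pair $(U,V)$ up to the following sign change, called its **flip**.

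| Type | The entrance flip negates | The exit flip negates |
|---|---|---|
| 0 | nothing | nothing |
| 1 | $\lambda(V)$ | $\rho(U)$ |
| 2 | $\rho(U)$ | $\lambda(V)$ |
| 3 | both signs of $U$ | both signs of $V$ |

We also use **copies** $U',V'$. A copy is a new letter in the same alphabet as its original. It records the signed original, the direction, the type, and whether it is first or second in the pair. Copies in $B$ have increment $-1$. Add $B$-letters $\flat,\sharp,\flat_0$ with increments $0,0,-1$, and $A$-letters $\natural,*$. The entrances and exits are as follows.

- An entrance of type $1$, $2$ or $3$ is $\natural\,\flat\,[U,V]$, followed by at least two alternating copies that begin with the $B$-copy and end with $U'V'$. The body then begins with $UV$.
- An entrance of type $0$, defined for $U$ in the $B$-alphabet, is $\natural\,\flat_0*\flat_0*\cdots\flat_0\,[U,V]$. The body then begins with $UV$.
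- An exit of any type follows a body ending in $UV$. It has at least two alternating copies $U'V'\cdots$ ending with the $B$-copy, and then $[U,V]\,\sharp\,\natural$.

In each case take the shortest such string for which the counter is $0$ at $\natural$ and $c$ at the given state. The enlarged alphabets have sizes $O(|A||B|)$ and $O(|B|)$, with absolute constants. Lemma 1 then gives the stated number of words.

Let $c\in[\Delta+2,M-2]$, and let $b$ be the $B$-letter of the state. Then the number of $B$-copies is
$$M-c+\delta(b)\ \text{ in an entrance of nonzero type},\qquad c\ \text{ in an exit}.\tag{3}$$

*Step 2: the probabilities.* A **flow** $Z$ assigns real numbers $\mathrm{in}_i(\sigma)$ and $\mathrm{out}_j(\sigma)$ to the entrances and exits of all signed states $\sigma$, and $f(e)$ to all signed edges, subject to
$$\pi(\sigma):=\sum_i\mathrm{in}_i(\sigma)+\sum_{e\text{ into }\sigma}f(e)=\sum_j\mathrm{out}_j(\sigma)+\sum_{e\text{ out of }\sigma}f(e).\tag{4}$$
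A sentence with types $i,j$, whose body has states $\sigma_0,\dots,\sigma_r$ and edges $e_1,\dots,e_r$, gets the weight
$$\mathrm{in}_i(\sigma_0)\,\frac{f(e_1)\cdots f(e_r)}{\pi(\sigma_0)\cdots\pi(\sigma_r)}\,\mathrm{out}_j(\sigma_r).\tag{5}$$
From now on we compute counts with these weights. All flows that we compare will have the same total entrance flow, so this changes the counts by a common factor.

Let $Z_0$ be the flow with $\mathrm{in}_i=\mathrm{out}_i=1/3$ at every signed state for $i=1,2,3$, and all other values zero. Near $Z_0$ the sums defining the counts converge absolutely and are smooth, even when some values are negative.

For a vector $y$ indexed by all unsigned edges, define $Z(y)$ as follows. On a signed edge above $e$, put
$$f(U,V,W,c)=\tfrac14\bigl(p_e+y_e\,h(U,V)h(V,W)\bigr).\tag{6}$$
Summing over the signs of $U$, or over those of $W$, gives $p_e$. Put $\mathrm{in}_0=\eta$ above sources and $\mathrm{out}_0=\eta$ above sinks, and put both equal to zero elsewhere. Choose $\mathrm{in}_1=\mathrm{in}_2=\mathrm{in}_3$ and $\mathrm{out}_1=\mathrm{out}_2=\mathrm{out}_3$ so that (4) holds with $\pi\equiv1$. These values lie in $[1/6,1/3]$, and they depend neither on $y$ nor on signs.

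If $|y_e|\le p_e$ for all $e$, send each entrance and exit flow along its string. Together with $f$, this gives a nonnegative circulation with connected support, and hence a counter language. A state inside an entrance determines the sentence so far, and a state inside an exit determines the rest of the sentence. So the sentence probabilities are proportional to (5).

For each letter triple $\tau$ put
$$\Lambda_\tau(y)=\sum_{e\text{ with triple }\tau}\mathrm{in}_1(\text{tail of }e)\,\mathrm{out}_1(\text{head of }e)\,y_e .\tag{7}$$
Given $x$, define $y(x)$ by $y_e=p_ex_e$ on the network and $y_e=0$ on edges of capacity zero. On the spare edge of a free triple $\tau$, choose the value that makes $\Lambda_\tau=0$. The coefficients in (7) lie in $[1/36,1/9]$, so this value has modulus at most $\eta$.

Let $P_x$ be the spelling of the language of $Z(y(x))$. The total mass of the circulation does not depend on $x$. Hence $x\mapsto P_x$ is affine and injective.

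*Step 3: how the counts depend on $y$.* Fix the unsigned body, counters and types of a sentence, and fix two positions in it. Write the signed body as $U_0\cdots U_{r+1}$, and put $h_t=h(U_t,U_{t+1})$. As a function of $y$ and the signs, the weight is proportional to
$$\prod_{t=1}^r\bigl(p_{e_t}+y_{e_t}h_{t-1}h_t\bigr).$$
Expand this product. Every term involving $y$ has sign factor $\prod_{t\in J}h_t$ for a nonempty set $J$ of even size, and distinct terms have distinct sets $J$.

Call $h_t$ **hidden** if some sign change preserves the letters at both positions and negates $h_t$ but no other $h_s$. If $J$ contains the index of a hidden $h_t$, the term cancels in the count. This also holds for full counts, since sign changes preserve counters.

The entrance display depends only on $U_0,U_1$, and the exit display only on $U_r,U_{r+1}$. Any other letter depends on the signs of at most one $U_t$. Moreover, $h_t$ is hidden unless the two positions together depend on both $U_t$ and $U_{t+1}$. This leaves four cases.

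1. *Neither position is a display.* At most one $h_t$ is not hidden, so no term involving $y$ survives.
2. *Exactly one is a display.* Suppose it is the entrance display. A surviving term must have $J=\{0,1\}$, with the other position depending on $U_2$. If the type is nonzero, its flip then hides $h_0$. If the type is zero, the term contains only $y_{e_1}$, and $e_1$ leaves a source. Exits are symmetric.
3. *Both are displays and $r\ge2$.* A nonzero entrance type hides $h_0$, and a nonzero exit type hides $h_r$. For $r\ge3$ all other $h_t$ are hidden. So a surviving term either contains $y$ only on an edge at a source or sink, or is the whole product $y_{e_1}\cdots y_{e_r}$ with both types zero.
4. *Both are displays and $r=1$.* A flip of type 2 or 3 does not affect the other display, so it hides $h_0$ or $h_1$. Thus $y_{e_1}$ survives only if both types are 1, or if $e_1$ leaves a source or enters a sink.

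We draw three conclusions.

**(A)** For all small $y$, the count of a display of nonzero type with a body letter is independent of $y$. This is case 2.

**(B)** The full counts of $Z(y(x))$ depend on $x$ only through $T(x)$.

Indeed, edges at sources and sinks are fixed. In case 4 with both types 1, formula (3) shows that the distance between the displays depends on the triple $\tau$ but not on the counter. The surviving terms therefore add up to a multiple of $\Lambda_\tau(y(x))$, which is constant. In case 3 with both types zero, the distance is $r+2c$ plus a number determined by the displays, where $c$ is the final counter. By the separation condition, the whole products add up to a multiple of one $T_\gamma(x)$.

**(C)** Among vectors with $|y_e|\le p_e$, the plain counts of $Z(y)$ determine every $\Lambda_\tau(y)$ and every sum $\sum_{\text{routes of class }\gamma}\prod_e y_e$.

For $\Lambda_\tau$, take two displays of type 1 with the underlying letters and distance belonging to $\tau$. Multiply their count by the product of the two signs $\rho$ in the entrance display and the two signs $\lambda$ in the exit display. Summing over the displayed signs gives $16\Lambda_\tau(y)$ plus a constant. For a class $\gamma$, use displays of type 0 and multiply by their two values of $h$. Summing gives $16\eta^2$ times the required sum.

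By (B) and Lemma 1(a), $T(x')=T(x)$ implies that $P_{x'}$ is in the fibre of $P_x$. For the converse, Lemma 1(b) reduces us to an arbitrary counter language $Y$ with the plain counts of $Z(y(x))$.

*Step 4: $Y$ comes from a flow near $Z_0$.* Forbidden pairs at distances 1 and 2 force the following rules on $Y$.

- The kinds of letters occur in the order given in Step 1.
- Within an entrance or exit, first and second copies alternate and have the same type.
- Two places after an entrance copy, and two places before an exit copy, stands the same copy or its original.
- A display agrees with each of the two nearest letters on the side of the body.

Each flip acts on only one letter, so the last rule determines the display. Hence the sentences of $Y$ have the form of Step 1, except that an entrance or exit might take extra turns around $\mathbb Z_M$. An extra turn would put a copy, or $\flat_0$, farther from the corresponding $\natural$ than it ever occurs in our language. So this is also forbidden.

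Let $Z'$ record the expected use per sentence of each entrance, exit and signed edge in $Y$, scaled to our total entrance flow. It satisfies (4). By the Markov property, the sentence weights of $Y$ are given by (5).

Consider any exit, or an entrance of nonzero type. Its display, together with a copy of the letter on which its flip acts, determines $U$ and $V$. For type 0 either copy will do. The count of this pair at distance $m$ is the total flow of those strings that are long enough to contain it. Different counters give different lengths, so successive differences recover the flow for each counter. Thus $Z'$ has the same $\mathrm{in}_1,\mathrm{in}_2,\mathrm{in}_3$ and $\mathrm{out}_0,\dots,\mathrm{out}_3$ as $Z(y(x))$.

The total edge flow of $Z'$ is the count of pairs of body letters at distance 2, which is $O(\eta)$. Edge flows are nonnegative, and (4) determines $\mathrm{in}_0$. Therefore $Z'=Z_0+O(\eta)$.

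*Step 5: $Z'$ has the form $Z(y')$.* For any flow $Z$, put
$$\hat y_e(Z)=\tfrac1{16}\sum_{\text{signs}}h(U,V)h(V,W)f(U,V,W,c),$$
so that $\hat y(Z(y))=y$. Let $\Psi(Z)$ list

- the values $\mathrm{in}_1,\mathrm{in}_2,\mathrm{in}_3,\mathrm{out}_0,\dots,\mathrm{out}_3$,
- the vector $\hat y(Z)$, and
- the counts in (A) at distances up to $2M+4$.

We claim that the derivative of $\Psi$ at $Z_0$ is injective on the linear space of flows. Take a vector in its kernel, with edge part $\dot f$. Its listed entrance and exit parts vanish.

Consider the count of an entrance display of type $i\ne0$ followed by a body letter $W$. By (4), summing over the rest of the sentence leaves the following contribution from each initial state $\sigma$. If $W$ is the first or second body letter, it is $\mathrm{in}_i(\sigma)$ times a constant. If $W$ is the third, it is $\mathrm{in}_i(\sigma)f(\sigma,W)/\pi(\sigma)$. Later positions contribute terms with at least two factors $f$, whose derivatives at $Z_0$ vanish.

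For a given display, the distance to the third body letter determines the counter. The vanishing of the derivative therefore gives
$$\dot f(\sigma,W)+\dot f(g\sigma,W)=0$$
for each entrance flip $g$ of nonzero type. Exits give the symmetric statement. So $\dot f(U,V,W,c)$ is odd under each of the six changes that negate
$$\lambda(V);\quad\rho(U);\quad\text{both signs of }U;\quad\rho(V);\quad\lambda(W);\quad\text{both signs of }W.$$
These generate all changes of the six signs, and $h(U,V)h(V,W)$ is odd under each. Above each unsigned edge, $\dot f$ is thus a multiple of $h(U,V)h(V,W)$. The coordinate $\hat y$ forces that multiple to be zero. Then (4) shows that the $\mathrm{in}_0$ part is zero too, which proves the claim.

It follows that $\Psi$ is injective on a neighbourhood of $Z_0$, and this neighbourhood does not depend on $\eta$. Put $y'=\hat y(Z')=O(\eta)$. For small $\eta$, both $Z'$ and $Z(y')$ lie in the neighbourhood. By Step 4 and (A) they have the same image under $\Psi$. Hence $Z'=Z(y')$.

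*Step 6: conclusion.* Nonnegativity in (6) gives $|y'_e|\le p_e$. By (C), $\Lambda_\tau(y')=\Lambda_\tau(y(x))$ for all $\tau$.

For a fixed triple, this is the largest or smallest value of (7) allowed by the capacities. So $y'_e=y_e(x)$ on all of its edges. For a free triple, put $x'_e=y'_e/p_e$ on its network edges. The equation $\Lambda_\tau(y')=0$ then determines the value on its spare edge. Thus $y'=y(x')$, and (C) gives $T(x')=T(x)$. □

### 3.2 Case with large $k$ and $n\ge3$

**Theorem 1** There are absolute constants $c_0>0$ and $k_0$ such that, for all $k\ge k_0$ and $n\ge3$,
$$k^{(c_0k)^n}\le F(k,n)\le k^{7nk^n}.\tag{8}$$
The upper bound holds for all $k\ge2$. In particular, $\log F(k,n)=\Theta(k^n\log k)$ for each fixed $n\ge3$.

**Proof** *Upper bound.* We use Milnor's theorem [8]: a real algebraic set in $\mathbb R^\mu$ defined by polynomials of degree at most $d$ has at most $d(2d-1)^{\mu-1}$ connected components.

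Fix a finite fibre, and put $\nu=k^{n-1}$. Let $Q$ be the transition matrix of a language on its contexts, and let $\theta$ be the stationary vector. Each $S_m(a,b)$ is a sum of terms $\theta_u(Q^m)_{uv}$. By the Cayley–Hamilton theorem, the difference of two such sequences satisfies a linear recurrence of order at most $2\nu$. So membership in the fibre is decided by $S_1,\dots,S_{2\nu}$.

Fix the set $\Gamma$ of $n$-grams used by some member of the fibre. For $e\in\Gamma$ write $Q_e=\xi_e^2$ with $\xi_e\xi'_e=1$. Impose the row sums of $Q$, the stationarity and normalization of $\theta$ on the contexts of $\Gamma$, and the first $2\nu$ skip-bigrams. These equations have at most $3k^n$ variables and degree at most $4\nu+1$. Their solutions map finite-to-one onto the members with support $\Gamma$, so the solution set is finite.

There are at most $2^{k^n}$ supports. Hence
$$F(k,n)\le\bigl(2(8\nu+1)^3\bigr)^{k^n}\le k^{(3n+10)k^n}\le k^{7nk^n}.$$

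*Lower bound.* We build a network whose variables fall into groups of size $D$, and whose path polynomials approximate the elementary symmetric polynomials of each group. For large $q$ put
$$M=q^{n-2},\qquad D=\lfloor\sqrt q/2\rfloor,\qquad K=D+1,\qquad H=\lfloor M/(2K)\rfloor .$$

A **line** is a pair of integers $(s,z)$ with $0\le s<q$ and $Dq\le z<(D+H)q$. It passes through the points $(t,\,z-(D-t)s)$ for $t=0,\dots,D$, in $D$ steps of slope $s$. There are $Hq^2$ lines. Different lines may share points, but they share no step.

Let $A$ consist of the $6q$ letters $a$, $\langle s\rangle$ and $a^{\kappa,j}$, where $0\le a,s<q$ and $\kappa,j\in\{0,1\}$. Let $B=\{\circ,\bullet,b_0,b_1\}$, with $\delta(\circ)=\delta(\bullet)=0$ and $\delta(b_\kappa)=1+K\kappa$. Represent a point $(t,w)$ by the state
$$\bigl(w\bmod q,\ \circ,\ K\lfloor w/q\rfloor+t\bigr).$$

For a step of a line from $(t-1,w)$ to $(t,w+s)$, write $(w\bmod q)+s=\kappa q+a$ with $0\le a<q$. Join the two states by a short path and a long path, which write respectively
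$$a^{\kappa,0}\ b_\kappa\ a\ \circ\qquad\text{and}\qquad a^{\kappa,1}\ \bullet\ a^{\kappa,0}\ b_\kappa\ a\ \circ .$$
Give the first edge of each capacity $\varepsilon^{s^2}$, where $\varepsilon>0$. Paths may merge after their first edge, but each intermediate state has only one outgoing edge. So merging creates no other connections between points.

For a line of slope $s$ that starts at $(0,w)$, add the source $(\bullet,\langle s\rangle,K\lfloor w/q\rfloor)$. Join it to that point by writing $\circ$, then $w\bmod q$, then $\circ$. Give the second of these edges capacity $\varepsilon^{2sw}$.

All remaining capacities are 1, and the sinks are the points $(D,z)$. The triples $(a',\circ,a^{\kappa,0})$ are free, and all others are fixed with sign $+1$. Thus there is exactly one variable for each step of each line, on the first edge of its short path.

A route that uses $j$ long paths and ends at $(D,z)$ has
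$$r+2c=3+6D+2\bigl(j+K\lfloor z/q\rfloor\bigr).$$
Since $0\le j<K$, the separation condition holds. The classes are the triples $(s,z,j)$, where $\langle s\rangle$ is the letter of the source and $(s,z)$ is a line.

Suppose that a route of this class starts at $(0,w)$ and has slopes $s_1,\dots,s_D$. As $\sum_t s_t=z-w$, its total exponent of $\varepsilon$ is
$$2sw+\sum_ts_t^2=2sz-Ds^2+\sum_t(s_t-s)^2 .\tag{9}$$
The last sum vanishes exactly when the route follows the line $(s,z)$. Therefore
$$\varepsilon^{Ds^2-2sz}\,T_{s,z,j}(x)=\mathrm{sym}_{D-j}\bigl(x^{(s,z)}\bigr)+\varepsilon\cdot(\text{a polynomial in }x\text{ and }\varepsilon).\tag{10}$$
Here $x^{(s,z)}$ denotes the $D$ variables of that line, and $\mathrm{sym}_i$ is the $i$th elementary symmetric polynomial.

The polynomials with $j=D$ do not depend on $x$. The others, normalized as in (10), form a map $E_\varepsilon$ from $\mathbb R^{DHq^2}$ to itself, which is also defined at $\varepsilon=0$.

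Assign $D$ distinct numbers in $(-1,1)$ to each line. Permuting them within lines gives $(D!)^{Hq^2}$ points with the same image under $E_0$. At each point the Jacobian determinant is, up to sign, a product of nonzero Vandermonde determinants. By the implicit function theorem, for some $\varepsilon>0$ there is an open ball of values that each have at least $(D!)^{Hq^2}$ preimages in the cube under $E_\varepsilon$.

By Sard's theorem this ball contains a regular value. Its preimages are isolated, so only finitely many lie in the compact cube. Thus $T$ has a finite level set in the cube with at least $(D!)^{Hq^2}$ points.

We may take $\Delta=D+2$ and $R=K(D+H)$. For $q$ above an absolute constant,
$$R+2\Delta+5\le M/2+D^2+3D+9\le M.$$
Lemma 2 now gives a finite fibre on $28Cq$ words. Its size has logarithm at least
$$Hq^2\log D!\ \ge\ \frac{M}{8D}\,q^2\cdot\frac D2\log D\ \ge\ \frac{q^n\log q}{48}.$$
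Taking $q=\lfloor k/(28C)\rfloor$ proves the lower bound in (8). □

### 3.3 Case with a prescribed set of candidates

**Theorem 2** Let $n\ge3$. Let $\Omega$ be a nonempty compact subset of a Euclidean space, defined by finitely many polynomial inequalities $g\ge0$. Then, for some $k$, there is a fibre of $n$-gram languages on $k$ words that is the image of $\Omega$ under a polynomial bijection with affine inverse.

**Proof** Rescale $\Omega$ into the cube with sides $[-1,1]$. Adjoin a coordinate for each monomial up to the largest degree used. For each inequality $g\ge0$, adjoin a coordinate $u\in[-1,1]$ and the equation $g=C_g(1+u)$, where $C_g>\max_\Omega g$. This identifies $\Omega$ with the solution set, in a cube $[-1,1]^d$, of equations of degree at most 2.

Introduce second variables $x'_1,\dots,x'_d$, and put $x_0=x'_0=1$. The equations, together with $x_i=x'_i$, can be written as
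$$\sum_{i,j=0}^d a^{\ell}_{ij}\,x_ix'_j=0,\qquad\ell=1,\dots,\ell_0 .\tag{11}$$

Form a directed graph with disjoint arcs $\alpha_i$ and $\beta_j$ of weights $x_i$ and $x'_j$. Join one source to the tail of every $\alpha_i$, and the head of every $\beta_j$ to one sink, by arcs of weight 1. For each nonzero $a^\ell_{ij}$, join the head of $\alpha_i$ to the tail of $\beta_j$ by a new path of $\ell+1$ arcs, whose constant weights have product $a^\ell_{ij}$.

To make this a network, give each vertex $v$ its own letters $b_v\in B$ and $a_v\in A$, with zero increments. Replace an arc $v\to w$ by
$$(b_v,a_v,0)\to(a_v,b_w,0)\to(b_w,a_w,0).$$
The first edge carries the weight of the arc, either as a free variable or as a capacity with a fixed sign. The second is fixed with weight 1.

The length of a route determines $\ell$, so the path polynomials are the left sides of (11). Apply Lemma 2 at any solution. □

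For example, the trigram languages with given skip-bigrams can form a circle, a torus, or a disk together with one isolated point.

### 3.4 Case with $k=2$ and large $n$

**Theorem 3** Let $k\ge2$, $n\ge3$, $L=4^{k+2}$ and $n'=(n-1)L+L/2+1$. For every fibre $\Phi$ of $n$-gram languages on $k$ words, some fibre of $n'$-gram languages on two words is the union of an injective image of $\Phi$ and its time reversal.

Consequently, there is an absolute constant $c_1>0$ such that $F(2,n')\ge2^{2^{c_1n'}}$ for all $n'$ in an infinite arithmetic progression.

**Proof** Put $g_a=4^a$ and $G=\{g_0,\dots,g_k\}$. By base-4 expansion, a sum of three elements of $G$ determines its summands, even modulo $L$.

Encode the word $a\in\{1,\dots,k\}$ as a block of $L$ bits with ones exactly at offsets $g_0$ and $g_a$. A uniform random shift makes the encoded process stationary. Two ones at distance at most $4^k$ belong to the same block, so they locate the block boundaries.

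The last $n'-1$ bits therefore determine the current offset. At offsets above $4^k$ the next bit is zero. At the other offsets, these bits consist of the current partial block, the previous $n-1$ blocks, and some zeros from the block before them. Hence the encoded process is an $n'$-gram language if and only if the original is an $n$-gram language.

For $a\ne b$ and $m\ge1$, the probability of two ones at distance $mL+g_b-g_a$ is $S_m(a,b)/L$. At distance $g_a-g_0$ it is $\Pr(a)/L$. The diagonal of $S_m$ follows from its row sums. Conversely, the matrices $S_m$ determine all binary skip-bigrams. So two encoded languages have the same skip-bigrams if and only if the originals do.

Time reversal preserves both the order and the skip-bigrams of a stationary binary Markov process. It remains to show that any binary language with these skip-bigrams is an encoding or a reversed encoding.

Take a typical text of such a language, and place a one at the origin. Every other one has residue $0$, or $g_i-g_j$ with $i\ne j$, modulo $L$. Any two of these residues must also differ by an element of $G-G$. If
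$$(g_i-g_j)-(g_{i'}-g_{j'})\equiv g_a-g_b,$$
then the multisets $\{i,j',b\}$ and $\{j,i',a\}$ are equal. This forces $i=i'$ or $j=j'$. Since any two of the pairs $(i,j)$ agree in a coordinate, they all agree in the same coordinate. So the text or its reversal can be cut into blocks whose ones lie only at offsets in $G$.

The only allowed distances up to $4^k$ between ones are the numbers $g_a-g_0$. Thus each block has at most two ones, and a block with two is a codeword. The density of ones is $2/L$, so deficient blocks have frequency zero.

A deficient block produces either a one with no other one within distance $4^k$, or a run of more than $L$ zeros. These patterns occur only near deficient blocks. By the ergodic theorem they have probability zero, so almost surely no block is deficient. Ergodicity also lets us use one orientation for almost all texts. This proves the first assertion.

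In particular $F(2,n')\ge F(k,n)$. Fix $k\ge\max(2,k_0,2/c_0)$. Then Theorem 1 gives $F(2,n')\ge2^{2^n}\ge2^{2^{n'/L}}$ for all $n\ge3$. □

## 4 Summary and Conjecture

The bound of two candidates in [3] does not extend to a bound of $k$ valid for all ergodic languages. For fixed $n\ge3$ and large $k$, the largest finite number of candidates is $\exp(\Theta(k^n\log k))$, even with exact skip-bigrams at every distance. Up to a constant in the exponent, this is the general bound for polynomial systems of the same size and degree. Infinite candidate sets can be copies of any of the compact sets in Theorem 2. For large $n$, a vocabulary of two words does not remove the ambiguity.

Two questions remain. First, our construction uses forbidden pairs, and we do not know whether the lower bound holds for languages in which every $n$-gram has positive probability. Second, for two words, Theorems 1 and 3 leave a gap in the inner exponent. We conjecture that $\log F(2,n)=2^{n+o(n)}$.

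## References

[1] Tomas Mikolov, Ilya Sutskever, Kai Chen, Greg Corrado, and Jeffrey Dean. Distributed representations of words and phrases and their compositionality. In **Advances in Neural Information Processing Systems**, 2013.

[2] Omer Levy and Yoav Goldberg. Neural word embedding as implicit matrix factorization. In **Advances in Neural Information Processing Systems**, 2014.

[3] Shohei Hidaka. Skip-bigrams reconstruct trigrams in 2-word languages. In **Proceedings of the Annual Meeting of the Association for Natural Language Processing**, paper E10-4, 2025.

[4] Murray Rosenblatt and David Slepian. Nth order Markov chains with every N variables independent. **Journal of the Society for Industrial and Applied Mathematics**, Vol. 10, pp. 537–549, 1962.

[5] Jesús A. De Loera and Shmuel Onn. All linear and integer programs are slim 3-way transportation programs. **SIAM Journal on Optimization**, Vol. 17, pp. 806–821, 2006.

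[6] Svante Janson. Some pairwise independent sequences for which the central limit theorem fails. **Stochastics**, Vol. 23, pp. 439–448, 1988.

[7] Volker Strassen. Relative bilinear complexity and matrix multiplication. **Journal für die reine und angewandte Mathematik**, Vol. 375/376, pp. 406–443, 1987.

[8] John Milnor. On the Betti numbers of real varieties. **Proceedings of the American Mathematical Society**, Vol. 15, pp. 275–280, 1964.
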